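# A lower bound on the over-parametrization of convolutional neural network image classifiers in an image deformation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classification of $d\times d$ images which are random deformations of two templates is considered. Kohler and Sänger (2026) study a convex combination of $K$ randomly initialized convolutional networks learned by projected stochastic gradient descent. They require a separation $D\gtrsim d^{-1/2}$ of the templates and $\log K\gtrsim d^2$. It is shown that these two conditions are the end points of one trade-off. Assume zero padding on all sides, objects of side length at most $1/8$, a net of $\lceil(\log d)^2\rceil$ deformations, and suitable polynomial sample size and output scale. If $D\ge d^{-\nu}$ with $1/2<\nu<1$ and $K=\lceil\exp(d^{\kappa})\rceil$ with $0<\kappa<2$, then the classifier fails on a noise-free example for $\kappa<4\nu-2$, and it succeeds uniformly for $\kappa>4\nu-2$. For the one-sided padding of Kohler and Sänger, this lower bound is proven for filter sizes between $d/2$ and $0.9d$. For their filter size $d$, a different lower bound is proven in the presence of pixel noise.

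*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Convolutional neural networks, image deformation, lower bound, max-pooling, over-parametrization.

## 1. Introduction

### 1.1. Image deformation

We work in the model of Chen, Langer and Schmidt-Hieber (2024). It consists of two templates $f_0,f_1:\mathbb R^2\to[0,\infty)$ and a class $\mathcal A$ of bijections of $\mathbb R^2$. For a function $g$ on $\mathbb R^2$ and $p\in\mathbb Z^2$, let $[g](p)$ be the average of $g$ over the pixel $\frac1d\big([p_1-1,p_1]\times[p_2-1,p_2]\big)$.

A class $y\in\{0,1\}$ with $\mathbf P\{y=1\}=\pi$, a deformation $A\in\mathcal A$ and a brightness $\eta>0$ are drawn independently, and one observes
$$X=\eta\cdot[f_y\circ A]\in[0,1]^{d\times d},\qquad Y=2y-1.$$
From $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$ one has to construct a classifier $\hat C_n$.

Two quantities describe the difficulty of the problem. One is the size $m$ of a $1/d$-net of $\mathcal A$ modulo translations. The other is the separation $D=\max\{D(f_0,f_1),D(f_1,f_0)\}$, where
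$$D(f,g)=\inf_{A,A'\in\mathcal A,\ a\in\mathbb R,\ z\in\mathbb R^2}\frac{\|a\cdot(f\circ A)(\cdot+z)-g\circ A'\|_2}{\|g\|_2}.$$

### 1.2. Results in Kohler and Sänger (2026)

Kohler and Sänger (2026) compute $K$ convolutional networks in parallel and train them by projected stochastic gradient descent. For large $n$ they bound the misclassification probability by $d^2m/\sqrt n$, up to logarithmic factors, provided
$$D^2>\frac cd\qquad\text{and}\qquad K\gg n\cdot\log n\cdot e^{c\,d^2m^2(\log m)^3}.\tag{1}$$

Both conditions call for an explanation. The first is much stronger than $D\gtrsim 1/d$, which suffices for the alignment classifiers of Chen, Langer and Schmidt-Hieber (2024). The second arises because the proof waits until all weights of a network are guessed correctly at initialization. The simulations in the paper suggest that some guessing does take place. We ask how far (1) can be weakened.

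### 1.3. Main results

We show that either the separation condition or the factor $d^2$ in the exponent can be relaxed, but not both. For zero padding on all sides and small objects, the critical number of networks is given by
$$\log K\approx 1+\frac{1}{(d\cdot D^2)^{2}},\tag{2}$$
up to powers of $m$ and logarithmic factors. Here $D$ has to exceed $1/d$ by such factors, and the output scale and the sample size have to lie in the ranges given in Section 3. Theorem 1 is the lower bound and Theorem 2 is the upper bound.

So the factor $d^2$ is not needed at $D^2\approx1/d$. Below this separation $K$ must grow exponentially in a power of $d$, and as $D$ approaches $1/d$ the exponent $d^2$ in (1) becomes optimal. The lower bound uses no added noise. Its central part holds for all weights of the fully connected layers, and for all filters close to their initial values.

In our example the label is encoded in the position of a smooth envelope relative to a fine wave. Moving the envelope by $D$ changes the image by order $D$. At a position where a filter response is maximal the first order term vanishes, so the pooled output changes only by order $D^2$. On the other hand, the model allows arbitrary deformations of size $1/d$, and these can imitate Gaussian pixel noise of level about $1/d$. The signal is therefore hidden unless some filter correlates with the envelope about $1/(dD^2)$ times more strongly than a typical one. The probability of this leads to (2).

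Kohler and Sänger pad the image on two sides only. Theorem 1 covers this convention for filter sizes between $d/2$ and $0.9d$, but not for their choice $d$. For that choice, Theorem 3 shows that $\log K$ must be of order $\sigma^2/D^2$, up to powers of $m$, once pixel noise of level $\sigma$ is added.

### 1.4. Discussion of related results

The training scheme goes back to Kohler, Krzyżak and Sänger (2025). We know of no earlier lower bound on $K$ in the deformation model.

Exponential lower bounds for random features were proven by Yehudai and Shamir (2019) and by Daniely and Malach (2020). They use large families of nearly orthogonal targets. Our example is a single distribution, which consists of $2m-2$ well separated clusters. Ghorbani et al. (2020) and Karp et al. (2021) show in other models that noise in uninformative directions harms kernel methods. Hiding a label by matching moments is a standard device, cf. Diakonikolas, Kane and Stewart (2017).

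Waldspurger (2015) and Leterme et al. (2022) observed that max-pooling after an oscillating filter approximately removes the phase. Our example uses a related effect, with the oscillation placed in the image. The stability of max-pooling with random filters is studied by Cahill et al. (2022) and by Mixon and Qaddura (2022).

Dirksen, Finke and Geuchen (2026) interpolate separated images using polynomially many random filters. They insert a second, data-dependent convolution before pooling, so their networks are not of the form considered here.

### 1.5. Notation

Images and filters are extended by zero to $\mathbb Z^2$. We write $\|\cdot\|$ for the Euclidean norm, $\bar x=x/\|x\|$, and $x^t(p)=x(p+t)$. The orthogonal projection on a subspace $V$ is $P_V$. We set $T_1z=\max\{-1,\min\{1,z\}\}$ and $\Delta^lx_0=\sum_{i=0}^l(-1)^{l-i}\binom li x_i$.

The logistic loss is $\varphi(z)=\log(1+e^{-z})$, and $F(f)=\mathbf E\varphi(Yf(X))$ is the logistic risk. The positive constants $c,C$ may change from line to line. They are absolute, except in Subsection 4.6, where they may depend on the constants in Assumptions 1 and 2.

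### 1.6. Outline

Section 2 describes the estimate, Section 3 states the results, and Section 4 contains the proofs.

## 2. Definition of the estimate

Let $m\ge2$ and $d/2\le h\le d$. For a filter $\theta\in[-1,1]^{h\times h}$, convolution, ReLU and global max-pooling yield
$$M_\theta(x)=\max_{t\in\mathbb Z^2}\langle\theta,x^t\rangle\qquad\text{or}\qquad M_\theta(x)=\max_{t\in\{0,\dots,d-1\}^2}\langle\theta,x^t\rangle_+ .$$
We call the first version *full padding*. It is the convention of Chen, Langer and Schmidt-Hieber (2024). The second version, *one-sided padding*, is given by (13) and (14) in Kohler and Sänger (2026). The two agree if the first $h-1$ rows and columns of $x$ vanish.

A network $f_\vartheta$ computes $M_{\theta_1}(\bar x),\dots,M_{\theta_{2m}}(\bar x)$. It then applies $1+2\lceil\log_2m\rceil$ fully connected ReLU layers of width $4m$ and a linear output. The vector $\vartheta$ of all weights ranges over $\Theta=[-1,1]^W$. Set
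$$L=2+2\lceil\log_2m\rceil,\qquad \Gamma=d\,(L+1)(4m+1)^L,$$
and choose $\beta\ge1$ and an integer $N\ge n\Gamma^2$. We consider
$$f_{\mathbf w,\boldsymbol\vartheta}=\beta\sum_{k=1}^Kw_k\cdot T_1f_{\vartheta_k},\qquad \mathbf w\in\mathcal W=\Big\{w_k\ge0,\ \sum_kw_k\le1,\ \sum_kw_k^2\le\frac1N\Big\}.$$

Training starts from $\mathbf w^{(0)}=0$ and independent $\vartheta_k^{(0)}$, uniform on $\Theta$ and independent of the data. It consists of $t_n=n^2K$ steps of size $1/t_n$, arranged in epochs which use each observation once. Step $t$ is a gradient step for $\varphi(Y_{j_t}f_{\mathbf w,\boldsymbol\vartheta}(X_{j_t}))$. It is followed by projections of $\mathbf w$ on $\mathcal W$ and of $\boldsymbol\vartheta$ on $\{\boldsymbol\vartheta\in\Theta^K:\|\boldsymbol\vartheta-\boldsymbol\vartheta^{(0)}\|\le1\}$. Finally,
$$\hat{\mathbf w}=\frac1{t_n}\sum_{t<t_n}\mathbf w^{(t)},\qquad f_n=f_{\hat{\mathbf w},\boldsymbol\vartheta^{(t_n)}},\qquad \hat C_n=\operatorname{sign}(f_n).$$

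With one-sided padding this is the estimate of Kohler and Sänger. They take $h=d$, $\beta$ of order $d\log n$, and $N=nd^4e^{c(\log m)^2}$.

## 3. Main results

The first three assumptions are those of Kohler and Sänger (2026). We normalize the Lipschitz constant as in Chen, Langer and Schmidt-Hieber (2024), and we allow all integer shifts in Assumption 3.

**Assumption 1.** *The templates are nonzero, vanish outside $[0,1]^2$, and $f_y$ is Lipschitz continuous with constant $C_L\|f_y\|_1$.*

**Assumption 2.** *The class $\mathcal A$ contains the identity. Each $A\in\mathcal A$ has continuous partial derivatives bounded by $C_{\mathcal A}$, and $f_y\circ A$ vanishes outside $[0,1]^2$.*

**Assumption 3.** *There is a set $\mathcal A_d\subseteq\mathcal A$ of size $m$ such that each $A\in\mathcal A$ satisfies $\|A'(\cdot+j/d)-A\|_\infty\le1/d$ for some $A'\in\mathcal A_d$ and $j\in\mathbb Z^2$.*

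**Assumption 4.** *Each $f_y\circ A$ is supported in an axis-parallel square of side length $1/8$.*

Our main result is the following lower bound.

**Theorem 1.** *There are absolute constants $c_1,C_L,C_{\mathcal A}$ with the following property. Let $m\ge\max\{c_1,4\log d\}$, $D_0\ge1/d$ and $dD_0^2\le m^{-23}$. Then there is a model satisfying Assumptions 1–4 with $D\ge D_0$ and $\pi=3/4$ for which the following holds. Use full padding, or one-sided padding with $h\le0.9d$, and assume*
$$\log K\le\frac{1}{m^{43}\cdot(dD_0^2)^2}.\tag{3}$$

**a)** *With probability at least $1-e^{-m}$ over the initialization,*
$$\big|\mathbf E\{T_1f_\vartheta(X)\mid Y=1\}-\mathbf E\{T_1f_\vartheta(X)\mid Y=-1\}\big|\le e^{-m/2}$$
*holds for every $k\le K$ and every $\vartheta\in\Theta$ whose filters each lie within Euclidean distance $m$ of the corresponding filters of $\vartheta_k^{(0)}$.*

**b)** *If in addition $K\ge Ne^{16m}$, $2\le\beta\le e^{m/4}$ and $n\ge\beta^2d^2$, then*
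$$\mathbf P\{\hat C_n(X)\ne Y\}\ge\frac15.$$

The next theorem shows that the dependence on $d$ and $D_0$ in (3) is correct.

**Theorem 2.** *Let Assumptions 1–4 hold and use full padding. There is a constant $c_2$, depending only on $C_L$ and $C_{\mathcal A}$, such that the conditions $\beta\ge d^2\log n$,*
$$D\ge c_2\frac{m\sqrt{\log(nmd)}}{d}\qquad\text{and}\qquad\log\frac KN\ge c_2\,m^3\log(nmd)\Big(1+\frac1{(dD^2)^2}\Big)$$
*imply*
$$\mathbf P\{\hat C_n(X)\ne Y\}\le c_2\,\beta\sqrt{\frac{\log(2K)}{n}}.$$

Inserting parameters in the two theorems gives the following threshold.

**Corollary 1.** *Let $0<\nu<1$ and $0<\kappa<2$. Use full padding and set*
$$m=\lceil(\log d)^2\rceil,\quad n=d^7,\quad\beta=d^2\log n,\quad N=n\Gamma^2,\quad K=\lceil\exp(d^\kappa)\rceil.$$
*Consider the supremum of $\mathbf P\{\hat C_n(X)\neq Y\}$ over all models which satisfy $D\ge d^{-\nu}$ and Assumptions 1–4 with the constants of Theorem 1. As $d\to\infty$, it is eventually at least $1/5$ if $\kappa<4\nu-2$, and it tends to zero if $\kappa>4\nu-2$.*

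Our last result includes one-sided padding with $h=d$.

**Theorem 3.** *Let $m\ge\max\{c_1,4\log d\}$, $0<\sigma\le1$ and $1/d\le D_0\le\sigma m^{-12}$. There is a model satisfying Assumptions 1–4 with $D\ge D_0$ and $\pi=3/4$ for which the following holds after independent $\mathcal N(0,\sigma^2)$ noise is added to all pixels of the training and test images. The Bayes risk is at most $m\exp(-c\,d^2D_0^2/\sigma^2)$. For both paddings and all $d/2\le h\le d$, assertions a) and b) of Theorem 1 hold with (3) replaced by*
$$\log K\le\frac{\sigma^2}{m^{21}D_0^2}.$$

**Remark 1.** At the separation $D_0^2=c/d$ of (1), with fixed $\sigma$ and $m=\lceil(\log d)^2\rceil$, Theorem 3 shows that the estimate of Kohler and Sänger fails for $K=\lceil\exp(d^\kappa)\rceil$ with any $0<\kappa<1$, and for every sample size $n\ge d^5$ which is polynomial in $d$.

**Remark 2.** The powers of $m$ are not optimized, so the results are sharp only for $m=d^{o(1)}$. In particular, Theorem 2 improves on the size of $K$ in (1) only if $m$ is small, and it uses a larger $\beta$. The condition $K\ge Ne^{16m}$ in part b) only ensures that the estimate can represent a constant function. Part a) does not need it. We make no claim for noise-free images under one-sided padding with $h>0.9d$.

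## 4. Proofs

### 4.1. A general result

The pooled outputs are bounded by $d$, and they change by at most $d\|\vartheta-\vartheta'\|_\infty$ when $\vartheta$ is replaced by $\vartheta'$. By induction, after $l$ further affine maps the values are bounded by $d(4m+1)^l$ and change by at most $(l+1)d(4m+1)^l\|\vartheta-\vartheta'\|_\infty$. Hence, as in Lemma 3 of Kohler and Sänger (2026),
$$|f_\vartheta(x)-f_{\vartheta'}(x)|\le\Gamma\|\vartheta-\vartheta'\|_\infty.\tag{4}$$

The following variant of their Theorem 2 is used for both the upper and the lower bound.

**Lemma 1.** *Set $\epsilon_n=\beta\sqrt{\log(2K)/n}$. For any distribution of $(X,Y)$ with $X\neq0$,*
$$\mathbf E\{F(f_n)\mid\boldsymbol\vartheta^{(0)}\}\le\min_{\mathbf w\in\mathcal W}F(f_{\mathbf w,\boldsymbol\vartheta^{(0)}})+C(\epsilon_n+\epsilon_n^2).$$

**Proof.** By (4) and the Cauchy–Schwarz inequality, for all $\mathbf w\in\mathcal W$ and all $t$,
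$$|f_{\mathbf w,\boldsymbol\vartheta^{(t)}}-f_{\mathbf w,\boldsymbol\vartheta^{(0)}}|\le\frac{\beta\Gamma}{\sqrt N}\le\frac\beta{\sqrt n}.\tag{5}$$

The losses $\ell_t(\mathbf w)=\varphi(Y_{j_t}f_{\mathbf w,\boldsymbol\vartheta^{(t)}}(X_{j_t}))$ are convex, and their gradients have norm at most $\beta\sqrt K$. Let $\mathbf w^*$ attain the minimum in the assertion. We expand $\|\mathbf w^{(t+1)}-\mathbf w^*\|^2$ and sum over $t$, as in Zinkevich (2003). This gives
$$\frac1{t_n}\sum_{t<t_n}\big(\ell_t(\mathbf w^{(t)})-\ell_t(\mathbf w^*)\big)\le\frac{\|\mathbf w^*\|^2}2+\frac{\beta^2K}{2t_n}\le\frac1{2N}+\frac{\beta^2}{2n^2}.$$

Within one epoch, $f_{\mathbf w^{(t)},\boldsymbol\vartheta^{(0)}}$ changes by at most $n\beta^2K/t_n=\beta^2/n$. Let $F_n(\mathbf w)$ be the empirical logistic risk of $f_{\mathbf w,\boldsymbol\vartheta^{(0)}}$. Since $\varphi$ is convex and 1-Lipschitz, (5) yields
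$$F_n(\hat{\mathbf w})\le\frac1{t_n}\sum_{t<t_n}F_n(\mathbf w^{(t)})\le F_n(\mathbf w^*)+C(\epsilon_n+\epsilon_n^2).$$

The functions $f_{\mathbf w,\boldsymbol\vartheta^{(0)}}$ lie in the convex hull of $K+1$ fixed functions bounded by $\beta$. Symmetrization, the contraction inequality and the maximal inequality for finite classes therefore give
$$\mathbf E\Big\{\sup_{\mathbf w\in\mathcal W}\big(F(f_{\mathbf w,\boldsymbol\vartheta^{(0)}})-F_n(\mathbf w)\big)\,\Big|\,\boldsymbol\vartheta^{(0)}\Big\}\le C\epsilon_n.$$
One more application of (5) completes the proof. □

### 4.2. Maxima of weakly correlated normal variables

The next lemma shows that the joint law of several maxima depends very smoothly on the mean. The total number of linear forms may exceed the dimension.

Let $Z$ be a standard normal vector in a Euclidean space, let $U$ be a subspace, and let $x_0,\dots,x_q$ be vectors with a common norm which is at least $2$. Let $\mathcal J$ be an index set with $|\mathcal J|\le e^q$, partitioned into at most $3q$ nonempty sets $\mathcal J_s$. For numbers $b_j$ and vectors $\ell_j\ne0$ set
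$$Q_j(x)=b_j+\langle\ell_j,x\rangle,\qquad M_s(x)=\max_{j\in\mathcal J_s}Q_j(x).$$

**Lemma 2.** *Let $q$ be larger than an absolute constant. Assume:*

1. *$|\langle\ell_j,\ell_{j'}\rangle|\le q^{-4}\|\ell_j\|\|\ell_{j'}\|$ for $j\ne j'$.*
2. *For every $S\subseteq\mathcal J$ with $|S|\le q^2$, the space $V=U+\operatorname{span}\{\ell_j:j\in S\}$ satisfies $\|P_Vx_0\|\le\|x_0\|/2$ and $\|P_V\Delta^lx_0\|\le q^{-4l}$ for $l=1,\dots,q$.*

*Then for every measurable $g$ with $|g|\le1$ and $X_i=x_i+Z$,*
$$\Big|2^{-q}\sum_{i=0}^q(-1)^i\binom qi\,\mathbf E\,g\big((M_s(X_i))_s,\,P_UX_i,\,\|X_i\|\big)\Big|\le e^{-q}.$$

**Proof.** For $S$ and $V$ as in condition 2, define the polynomial
$$v(z)=\sum_{l=0}^q\binom zlP_V\Delta^lx_0\qquad(z\in\mathbb C).$$
Then $v(i)=P_Vx_i$ for $i=0,\dots,q$, and
$$\|v(z)-v(0)\|\le\sum_{l\ge1}(2q^2)^lq^{-4l}\le\frac1q\qquad(|z|\le q^2).\tag{6}$$
In particular, the means of $Q_j(X_i)$ and $Q_j(X_0)$ differ by at most $1/q$ standard deviations.

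Let $\bar\Phi$ be the standard normal tail. For $|\epsilon|\le2/q$, $|\epsilon'|\le2/q^2$ and all $z$ we have
$$\tfrac12\bar\Phi(z)-e^{-q}\le\bar\Phi\big((1+\epsilon')(z+\epsilon)\big)\le2\bar\Phi(z)+e^{-q}.\tag{7}$$
Indeed, for $|z|\le2\sqrt q$ the argument changes by $O(1/q)$, and the logarithmic derivative of $\bar\Phi$ is $O(\sqrt q)$. For $z>2\sqrt q$ both tails are below $e^{-q}$. For $z<-2\sqrt q$ both exceed $1/2$.

In the *first step of the proof* we locate the maxima. Define levels $\infty=u_{s,0}>\dots>u_{s,|\mathcal J_s|}=-\infty$ by
$$\sum_{j\in\mathcal J_s}\mathbf P\{Q_j(X_0)>u_{s,l}\}=l,$$
and define $L_s$ by $u_{s,L_s}<M_s\le u_{s,L_s-1}$. We claim that for each $X_i$
$$\mathbf P\Big\{\sum_sL_s>100q\Big\}\le e^{-30q}.\tag{8}$$

On this event there are integers $l_s\ge0$ with $\sum_sl_s=97q$ and $M_s\le u_{s,l_s}$ for all $s$. There are at most $\binom{100q}{3q}\le e^{14q}$ such vectors. Fix one of them.

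Slepian's inequality states that, for normal variables with given means and variances, the probability that all of them stay below given thresholds does not decrease when the correlations increase. So we may replace the standardized $Q_j$ by $q^{-2}G+\sqrt{1-q^{-4}}\,G_j$, with independent standard normal $G,G_j$. Given $G\ge-10\sqrt q$, the exceedances are independent, and by (7) their expected number is at least $97q/2-1$. Hence the probability of no exceedance is at most $e^{-50q}+e^{1-48q}$. This proves (8).

In the *second step of the proof* we apply a truncated inclusion–exclusion formula. Fix one of the at most $e^{14q}$ vectors $(l_s)$ with $l_s\ge1$ and $\sum_sl_s\le100q$. Let
$$\Pi=\bigcup_s\{j\in\mathcal J_s:Q_j>u_{s,l_s}\}.$$

Let $|S|\le q^2$. By condition 1, the correlation matrix of $(Q_j)_{j\in S}$ has its eigenvalues in $[1-q^{-2},1+q^{-2}]$. So the density of the standardized vector is at most three times that of independent normal variables with variance $1+q^{-2}$. By (7), under every mean vector $x$ with $\|P_V(x-x_0)\|\le1/q$,
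$$\mathbf P\{S\subseteq\Pi\}\le3\prod_{j\in S}p_j,\qquad\text{where}\quad\sum_{j\in\mathcal J}p_j\le201q.\tag{9}$$
Here $p_j$ is $e^{-q}$ plus twice the probability of $j\in\Pi$ under $x_0$.

For $S\subseteq\mathcal J$, let $g_S$ be the value of $g\cdot1\{L_s=l_s\text{ for all }s\}$ when all maxima are taken over $S\cap\mathcal J_s$ only. Set $g_S=0$ if one of these sets is empty. Then $g\cdot1\{L_s=l_s\text{ for all }s\}=g_\Pi$. By Möbius inversion,
$$g_\Pi=\sum_{S\subseteq\Pi}H_S,\qquad H_S=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}g_{S'},\qquad|H_S|\le2^{|S|}.$$

Set $q_0=5000q\le q^2$ and keep only the terms with $|S|<q_0$. The error vanishes if $|\Pi|<q_0$. Otherwise it is at most
$$1+\sum_{l<q_0}2^l\binom{|\Pi|}l\le3^{q_0}\binom{|\Pi|}{q_0},$$
because $\binom{|\Pi|}{l}\le\binom{|\Pi|}{q_0}\binom{q_0}{l}$. By (9), the expected error under each $x_i$ is at most
$$\frac{3\,(603q)^{q_0}}{q_0!}\le3e^{-q_0}.\tag{10}$$

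In the *third step of the proof* we extend the remaining terms analytically. Let $\Psi_S(x)$ be the expectation of $H_S1\{S\subseteq\Pi\}$ under the mean $x$. The integrand is a bounded function of $P_V(x+Z)$ and $\|x+Z\|$. So, for real $x$, $\Psi_S(x)$ depends only on $P_Vx$ and $\|x\|$.

Inserting complex means in the normal density makes $\Psi_S$ an entire function. It satisfies
$$|\Psi_S(x)|\le e^{\|\operatorname{Im}x\|^2/2}\cdot2^{|S|}\cdot\mathbf P_{\operatorname{Re}x}\{S\subseteq\Pi\}.$$

Choose a unit vector $v^\perp$ orthogonal to $V$, and set
$$\mu(z)=\|x_0\|^2-\sum_pv_p(z)^2,\qquad\tilde x(z)=v(z)+\sqrt{\mu(z)}\cdot v^\perp.$$
We have $\mu(0)\ge\frac34\|x_0\|^2$. By (6), $|\mu(z)-\mu(0)|\le2\|x_0\|/q$ for $|z|\le q^2$. So on this disc the principal root is analytic and $\|\tilde x(z)-\tilde x(0)\|\le4/q$.

The vectors $\tilde x(i)$ and $x_i$ have the same norm and the same projection on $V$. Hence $\Psi_S(\tilde x(i))=\Psi_S(x_i)$. By (6) and (9), the function $\Psi(z)=\sum_{|S|<q_0}\Psi_S(\tilde x(z))$, where $\tilde x$ depends on $S$, is bounded by $6e^{402q}$ on the disc. The residue theorem gives
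$$\Big|\sum_{i=0}^q(-1)^i\binom qi\Psi(i)\Big|=\frac{q!}{2\pi}\Big|\oint_{|z|=q^2}\frac{\Psi(z)\,dz}{z(z-1)\cdots(z-q)}\Big|\le\frac{6e^{402q}}{(q-1)^q}.$$

Together with (8) and (10), the left-hand side of the assertion is at most
$$e^{-30q}+e^{14q}\Big(3e^{-q_0}+\frac{6e^{402q}}{(q-1)^{q}}\Big).$$
This is at most $e^{-q}$ for large $q$. □

### 4.3. Construction of the example

Set
$$q=m-2,\qquad r=\frac1{200},\qquad\delta=\frac{\lceil C_0\,dD_0\rceil}d,\qquad\lambda=2q\delta,$$
where $C_0$ is a large absolute constant. Under the hypotheses of Theorem 1 or Theorem 3, $\lambda$ and $1/d$ are arbitrarily small if $c_1$ is large. We move the origin to a grid point next to $(0.95,0.95)$ and write $\tau_zg=g(\cdot+z,\cdot)$.

We need the following auxiliary functions.

- $\chi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-9/8,9/8]$. We set $\chi_j(u)=\chi(u/(jr))$.
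- $E_0$ is smooth, takes values in $[0,3/4]$, is supported in $[-3r,3r]$, equals $1/2+u$ on $[-2r,2r]$, and satisfies $\int uE_0(u)\,du=0$.
- $E$ is the convolution of $E_0$ with $q$ uniform densities on $[-r/(2q),r/(2q)]$.
- $\omega$ is smooth and odd, satisfies $|\omega'|\le4$ and $|\omega(v)-v|\le1/d$, and is constant on each *strip* $\{v:dv\in[j+\frac14,j+\frac34]\}$, $j\in\mathbb Z$.
- $\operatorname{saw}$ is 1-periodic, equals $v$ on $[0,3/4]$, and decreases linearly to $0$ on $[3/4,1]$.

The function $E$ is supported in $[-3.5r,3.5r]$, equals $1/2+u$ on $[-1.5r,1.5r]$, and has first moment zero. Moreover $|E'|,|E''|\le C$, and $|E^{(l)}|\le(Cq)^l$ for $l\le q$.

Define the envelopes, the wave and the background by
$$e_y(u,v)=E\big((-1)^yu\big)\,\chi_2(\omega(v)),$$
$$\psi(u,v)=\lambda\sin(2\pi u/\lambda)\,\chi_1(u)\,\chi_1(\omega(v))\,\omega(v),$$
$$B(u,v)=d^{-1}\chi_8(u)\,\chi_8(v)\operatorname{saw}(dv).$$
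The templates are $f_y=B+e_y$. The reflection $R(u,v)=(-u,v)$ interchanges them.

For $i=0,\dots,q$ let
$$G_i(u,v)=\big(u+i\delta\chi_5(u)+\psi(u,v),\ v\big).$$
The $u$-derivative of the first component lies in $[1/2,3/2]$, so $G_i$ is a diffeomorphism. The background does not depend on $u$ in the region which $G_i$ moves. Near the support of $\psi$, $e_y$ is affine in $u$ with slope $(-1)^y$. Hence
$$f_y\circ G_i=B+\tau_{i\delta}e_y+(-1)^y\psi.$$
We write $x_{y,i}=[f_y\circ G_i]$.

Let $\Omega_0\subset\Omega_1\subset\Omega_2$ be the sets of pixels contained in $[-4r,4r]^2$, $[-6r,6r]^2$ and $[-8r,8r]^2$. Fix a smooth function $\zeta\ge0$ on $\mathbb R^2$ which is 1-periodic in both variables and, within the unit square, is supported in $(1/4,3/4)^2$. We require $|\zeta|,\|\nabla\zeta\|\le1/2$, and we denote its mean by $\zeta_0>0$. For $\xi\in[-1,1]^{\Omega_2}$ set
$$J_\xi(u,v)=\big(u,\ v+d^{-1}\xi_p\,\zeta(du,dv)\big)\qquad\text{on the pixel }p\in\Omega_2,$$
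and let $J_\xi$ be the identity elsewhere.

This diffeomorphism moves points only vertically and only within their strip. There $f_y\circ G_i$ is affine in $v$ with slope one. Consequently
$$[f_y\circ G_i\circ J_\xi]=x_{y,i}+\frac{\zeta_0}{d}\,\xi.\tag{11}$$

Let $\mathcal A$ consist of the identity and all maps $R^i\circ G_i\circ J_\xi$. Let $\mathcal A_d$ consist of the $m$ maps $\mathrm{id}$ and $R^i\circ G_i$.

**Lemma 3.** *Assumptions 1–4 hold with absolute constants, all objects lie in $[0.9,1]^2$, and $D\ge D_0$. For each $y$, the norm of $x_{y,i}$ does not depend on $i$.*

**Proof.** The first component of $G_i$ is constant in $v$ on each strip. Hence $\|R^i\circ G_i\circ J_\xi-R^i\circ G_i\|_\infty\le1/d$. The other assumptions and the location of the objects follow directly from the construction.

The vectors $[\tau_{i\delta}e_y]$ are integer shifts of each other. They are supported in $\Omega_0$, where $[B]$ is constant. On the support of $[\psi]$ they differ by constants, and $[\psi]$ sums to zero. Expanding $\|x_{y,i}\|^2$ proves the last assertion.

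It remains to bound $D$. Each $f_y\circ A$ is uniformly within $C/d$ of one of the functions
$$e_0,\qquad e_1,\qquad\tau_{i\delta}e_{y'}+(-1)^{y'}\psi\quad(y'=y+i\bmod2).$$
The two classes lead to different members of this list. All members are $C$-Lipschitz and have the same integral, which is at least $c$.

Suppose two members $g,g'$ satisfy $\|a\,g(\cdot+z)-g'\|_2=\epsilon$ for a small $\epsilon$. Then $|a|\le C$ and $\|z\|\le1$. Integrating against $1$, $u$ and $v$ shows that $|a-1|\le C\epsilon$, and that $z$ is within $C\epsilon$ of the difference of the centers of mass. So after both functions are translated to have center of mass zero, their distance is at most $C\epsilon$.

Since $\psi$ is odd in each variable, the translated functions are $e_0$, $e_1$ and $e_{y'}+(-1)^{y'}\tau_{-i\delta}\psi$. We have $\|e_0-e_1\|_2\ge c$ and $c\lambda\le\|\psi\|_2\le C\lambda$. For $\delta\le z\le q\delta=\lambda/2$,
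$$\|\tau_z\psi-\psi\|_2\ge c\lambda\sin(\pi z/\lambda)-C\lambda z\ge c\delta.$$
So distinct translated functions have distance at least $c\delta$. This gives $D\ge c\delta-C/d\ge D_0$ if $C_0$ is large. □

We choose $\pi=3/4$, $\eta=1$ and $A=R^i\circ G_i\circ J_\xi$, where $i$ is binomially distributed with parameters $q$ and $1/2$. The law of $\xi$, which is independent of $i$, is specified in Subsection 4.5.

Given $y$ and $i$, the image is $x_{y+i\bmod2,\,i}$ plus noise. Let $\Phi(x)$ be the expectation of a bounded function of $x$ plus noise. The difference of the two class-conditional expectations of this function is
$$2^{-q}\sum_{i=0}^q(-1)^i\binom qi\big(\Phi(x_{0,i})-\Phi(x_{1,i})\big).\tag{12}$$
So it suffices to treat the sequences $(x_{0,i})_i$ and $(x_{1,i})_i$ separately. From now on we write $x_i=x_{y,i}$.

The differences $\Delta^lx_0$ are supported in $\Omega_0$, and
$$\|\Delta^lx_0\|\le d\,(Cq\delta)^l\qquad(l=1,\dots,q).\tag{13}$$

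For Theorem 1 we need one more property. Let $\rho=2q^{10}\delta$, which is a multiple of both $\lambda$ and $1/d$. Define
$$z_\pm=[\tau_{\pm\rho}(f_y\circ G_0)]-x_0\mp2q^{10}\Delta x_0.$$
A shift by $\pm\rho$ changes $B$ by $O(\rho/d)$. It leaves the sine factor invariant, so it changes $\psi$ by $O(\lambda\rho)$. It changes $e_y$ by $\pm\rho\,\partial_ue_y+O(\rho^2)$. Finally, $2q^{10}(\tau_\delta e_y-e_y)=\rho\,\partial_ue_y+O(\rho\delta)$. All these bounds are uniform, and therefore
$$\|z_\pm\|\le Cd\rho^2.\tag{14}$$

### 4.4. The random filters

Let $\theta_1,\dots,\theta_{2m}$ be the filters of one network. For $j=(s,t)$ set $\ell_j=\theta_s(\cdot-t)$, so that $\langle\ell_j,x\rangle=\langle\theta_s,x^t\rangle$. The *window* of $j$ is $W_j=t+\{1,\dots,h\}^2$. At most $8md^2\le e^q$ windows meet the image. We call $j$ *inner* if $W_j$ meets $\Omega_1$.

We call the filters *$a$-regular* if the following two conditions hold. For all $j,j'$ and every square $\Omega'$ of pixels of the image,
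$$\Big|\langle\ell_j1_{\Omega'},\ell_{j'}\rangle-\tfrac13|\Omega'\cap W_j|\cdot1_{\{j=j'\}}\Big|\le ad.\tag{15}$$
For all $j$, both values of $y$, and each of the vectors $z=x_0-[B],\ z_+,\ z_-,\ \Delta x_0,\dots,\Delta^qx_0$,
$$|\langle\ell_j,z\rangle|\le a\|z\|.\tag{16}$$
(In the proof of Theorem 3 the vectors $z_\pm$ may be omitted.)

**Lemma 4.** *Let $a\ge cm^2$ and $\log K\le a^2/100$. With probability at least $1-e^{-m}$, for every $k\le K$ all filters in $[-1,1]^{h\times h}$ which lie within distance $m$ of those of $\vartheta^{(0)}_k$ are $a$-regular.*

**Proof.** For the initial filters, the expression inside the absolute value in (15) has mean zero. It depends on at most $2d^2$ independent weights, and each of them can change it by at most $4$. By McDiarmid's inequality, it exceeds $ad/2$ in absolute value with probability at most $2e^{-a^2/64}$. By Hoeffding's inequality, the same bound holds for the event $|\langle\ell_j,z\rangle|>a\|z\|/2$.

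There are at most $Ke^{4q}$ nontrivial conditions, so all of them hold with probability at least $1-e^{-m}$. Every filter has norm at most $d$. Moving each filter by at most $m\le a/4$ therefore changes the two expressions by at most $ad/2$ and $a\|z\|/4$. □

**Lemma 5.** *Let the filters be $a$-regular with $1\le a\le d/q^7$. Let $\Omega$ be $\Omega_2$ or the whole image, let $0<\sigma\le1$, and set $X_i=x_i+\sigma Z$, where $Z$ is standard normal on $\Omega$. Let $\mathcal J$ be a set of inner indices with*
$$|\langle\ell_j,\Delta^lx_0\rangle|\le\sigma d\,q^{-8l}\qquad(j\in\mathcal J,\ l=1,\dots,q).\tag{17}$$
*Let $g_i$ be obtained by applying one measurable function, bounded by $1$, to the channel-wise maxima of $\langle\ell_j,X_i\rangle$ over $\mathcal J$, the pixels of $X_i$ outside $\Omega_1$, and $\|X_i\|$. Then*
$$\Big|2^{-q}\sum_{i=0}^q(-1)^i\binom qi\mathbf Eg_i\Big|\le e^{-q}.$$

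**Proof.** We apply Lemma 2 in $\mathbb R^\Omega$ to the vectors $x_i1_\Omega/\sigma$ and $\sigma\ell_j1_\Omega$, with $U=\mathbb R^{\Omega\setminus\Omega_1}$. The pixels outside $\Omega$ are nonrandom and do not depend on $i$, so they only contribute to the offsets $b_j$ and add a constant to $\|X_i\|^2$. By Lemma 3 the vectors $x_i1_\Omega/\sigma$ have a common norm, which is at least $cd$.

An inner window contains at least $cd^2$ pixels of $\Omega$. By (15) the correlations are at most $Ca/d\le q^{-4}$. This is condition 1.

For condition 2, let $|S|\le q^2$ and $h_0=\lfloor rd/q^2\rfloor$. Starting from $\Omega_0$, enlarge the square $q^2+1$ times by $h_0$ pixels on each side. All these squares lie in $\Omega_1$. For each $j\in S$, mark the first square which $W_j$ meets, if there is one. One of the enlarged squares, say $\Omega'$, remains unmarked.

A window $W_j$ with $j\in S$ then either misses $\Omega'$ or meets the preceding square. In the second case it contains at least $h_0^2$ pixels of $\Omega'$. By (15), the Gram matrix of the corresponding vectors $\ell_j1_{\Omega'}$ has smallest eigenvalue at least
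$$\frac{h_0^2}3-q^2ad\ge\frac{cd^2}{q^4}.$$

The space $V$ is contained in the orthogonal sum of $\mathbb R^{\Omega\setminus\Omega'}$ and the span of these vectors. Hence every $z$ supported in $\Omega_0$ satisfies
$$\|P_Vz\|\le\frac{Cq^3}d\max_{j\in S}|\langle\ell_j,z\rangle|.$$
With (17) this gives $\|P_V\Delta^lx_0\|/\sigma\le Cq^{3-8l}\le q^{-4l}$. With (16) and $\|[B]\|\le1$ it gives
$$\|P_V(x_01_\Omega)\|\le1+\frac{Cq^3a}d\,\|x_0-[B]\|\le\frac12\|x_01_\Omega\|.$$
So Lemma 2 applies. □

### 4.5. Proofs of Theorems 1 and 3

**Proof of Theorem 1 a).** All objects lie in $[0.9,1]^2$. So for $h\le0.9d$ the two paddings agree, and it suffices to consider full padding.

Let the $\xi_p$ be independent $\mathcal N(0,1/(10q))$ variables conditioned on $[-1,1]$. Removing the conditioning changes their joint law by at most $2d^2e^{-5q}\le e^{-q}$ in total variation. By (11), we may therefore work with $X_i=x_i+\sigma Z$ on $\Omega=\Omega_2$, where $\sigma d=\zeta_0/\sqrt{10q}\ge1/q$. Set
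$$a=\frac1{q^{21}d\delta^2}.$$
The hypotheses give $cm^2\le a\le d/q^{21}$ and $\log K\le a^2/100$. By Lemma 4 it suffices to consider $a$-regular filters.

Since $ad\ge1$, we have $\delta\le q^{-10.5}$. So (13) and (16) yield, for all $j$ and $l\ge2$,
$$|\langle\ell_j,\Delta^lx_0\rangle|\le q^{-21}(Cq)^2(Cq\delta)^{l-2}\le q^{-9l}.\tag{18}$$

The first difference is small only near a maximum. For $j=(s,t)$ set
$$\operatorname{gap}_j=M_{\theta_s}(x_0)-\langle\ell_j,x_0\rangle\ge0.$$
The vector $[\tau_{\pm\rho}(f_y\circ G_0)]$ is an integer shift of $x_0$. So its inner product with $\ell_j$ is at most $M_{\theta_s}(x_0)$. This is the only place where full padding is needed. It follows that
$$\pm2q^{10}\langle\ell_j,\Delta x_0\rangle+\langle\ell_j,z_\pm\rangle\le\operatorname{gap}_j.$$
By (14) and (16), $|\langle\ell_j,z_\pm\rangle|\le Cad\rho^2\le C/q\le1$. Hence
$$|\langle\ell_j,\Delta x_0\rangle|\le\frac{\operatorname{gap}_j+1}{2q^{10}}.\tag{19}$$

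Let $\mathcal J$ be the set of inner indices with $\operatorname{gap}_j\le10$. By (18) and (19) it satisfies (17).

Next we show that the other inner indices can be ignored. Newton's formula $x_i=\sum_l\binom il\Delta^lx_0$, together with (18) and (19), gives
$$|\langle\ell_j,x_i-x_0\rangle|\le\frac{\operatorname{gap}_j+1}{10}.$$
Each $\langle\ell_j,\sigma Z\rangle$ has variance at most $1/(10q)$. So all of them lie in $[-1,1]$ outside an event of probability $e^{-q}$. In this case an index with $\operatorname{gap}_j>10$ has response below $M_{\theta_s}(x_0)-7$, while an index with gap zero has response above $M_{\theta_s}(x_0)-2$. So the maximum is attained in $\mathcal J$ or at an index which is not inner.

The responses of indices which are not inner depend only on the pixels outside $\Omega_1$. Since $M_\theta(\bar X_i)=M_\theta(X_i)/\|X_i\|$, the output $T_1f_\vartheta(X_i)$ coincides, outside the exceptional event, with a function of the form considered in Lemma 5. Therefore (12) is at most $Ce^{-q}\le e^{-m/2}$ in absolute value. □

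**Proof of Theorem 1 b).** We first show that the estimate can represent a constant. We have $T_1f_\vartheta\equiv1$ if the following conditions hold:

- All output weights are nonnegative.
- Four fixed neurons of the last hidden layer have nonnegative incoming weights, bias at least $1/2$, and output weight at least $1/2$.

This has probability $2^{-20m-12}\ge e^{-15m}$. By Chebyshev's inequality, at least $N$ of the initial networks have this property, outside an event of probability $4e^{-m}$. Giving $N$ of them the weight $(\log3)/(\beta N)$ represents the constant $\log3$.

Fix an initialization for which this holds and for which the assertion of a) holds. The function $\phi(z)=\varphi(z)+z/4$ is convex, and it has its minimum $\phi^*$ at $\log3$. The constant $\log3$ has logistic risk $\phi^*$. For $z\le0$ we have $\phi(z)\ge\log2\ge\phi^*+1/8$.

By a), the two class-conditional means of $f_n(X)$ differ by at most $\beta e^{-m/2}\le e^{-m/4}$. Using $\varphi(-z)=\varphi(z)+z$ and $\mathbf P\{Y=-1\}=1/4$, we get, conditionally on the training data,
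$$F(f_n)=\mathbf E\varphi(f_n(X))+\tfrac14\mathbf E\{f_n(X)\mid Y=-1\}\ge\phi^*+\tfrac18\mathbf P\{f_n(X)\le0\}-e^{-m/4}.$$

Since $\log K\le d^2/m^{21}$ and $n\ge\beta^2d^2$, we have $\epsilon_n\le1/m$. So Lemma 1 bounds the expectation of $F(f_n)$ by $\phi^*+C/m$. Hence $\mathbf P\{f_n(X)\le0\}\le C/m$, and
$$\mathbf P\{\hat C_n(X)\ne Y\}\ge(1-5e^{-m})\Big(\frac14-\frac Cm\Big)\ge\frac15.\qquad\square$$

**Proof of Theorem 3.** Take $\xi=0$, let $\Omega$ be the whole image, and set $a=\sigma/(q^{10}\delta)$. Then $cm^2\le a\le d/q^{10}$ and $\log K\le a^2/100$. For $a$-regular filters, (13) and (16) give, for all $j$ and all $l\ge1$,
$$|\langle\ell_j,\Delta^lx_0\rangle|\le\sigma d\,q^{-10}\cdot Cq\,(Cq\delta)^{l-1}\le\sigma d\,q^{-8l}.$$
So Lemma 5 applies with $\mathcal J$ equal to the set of all inner indices used by the chosen padding. Together with Lemma 4 and (12), this proves a). The proof of b) is unchanged.

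By the proof of Lemma 3, mean images from different classes have Euclidean distance at least $cd\delta$. Each class has at most $m$ mean images. So the nearest mean rule has error at most $m\exp(-cd^2D_0^2/\sigma^2)$. □

### 4.6. Proof of Theorem 2

Since $D\le1$, we may assume that $d$ is large. Each $f_y\circ A$ has Lipschitz constant and supremum norm at most $C\|f_y\|_2$. A change of variables gives $\|f_y\circ A\|_2\ge c\|f_y\|_2$. Averaging over pixels, or replacing $A$ by its approximation from Assumption 3, changes the function uniformly by at most $C\|f_y\|_2/d$.

Call the normalized images $[f_y\circ A']/\|[f_y\circ A']\|$, $A'\in\mathcal A_d$, the *prototypes* of class $y$. The preceding bounds give three facts.

- All entries of a prototype are at most $C/d$.
- Up to an integer shift, $\bar X$ is within distance $C/d$ of a prototype of its class, which we assign to it. We ignore this shift, since $M_\theta$ is shift invariant.
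- All shifts of prototypes from different classes have distance at least $D'=cD$.

Set $\Lambda=C\sqrt{\log(nmd)}$ and $\gamma=C\Lambda/d$, with sufficiently large constants. If $c_2$ is large, then $D'\ge36m\gamma$.

Fix a prototype $x$ of class $1$. We call a filter $\theta$ *good for $x$* if there is $c_\theta\in[-d,d]$ such that, outside an event of probability $1/(nm)$,
$$|M_\theta(\bar X)-c_\theta|\le3\gamma\ \text{ if $X$ is assigned to }x,\qquad|M_\theta(\bar X)-c_\theta|\ge6\gamma\ \text{ if }Y=-1.$$
The first three steps bound the probability that a uniformly distributed filter is good.

In the *first step of the proof* we find a shift $v$ of $x$, supported in the filter square, such that
$$\mathbf P\{M_\theta(x)=\langle\theta,v\rangle\}\ge\frac1{32d^4}.\tag{20}$$

Let $x^*$ be a shift of $x$ which is centered in the filter square. Choose $u>0$ with $\mathbf P\{\langle\theta,x^*\rangle>u\}=1/(16d^2)$. By Assumption 4 and $h\ge d/2$, every shift $x^t$ which is not supported in the filter square has support disjoint from that of $x^*$. So the responses of these shifts are independent of $\langle\theta,x^*\rangle$.

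Adding independent symmetric terms to $\langle\theta,x^t\rangle$ produces a copy of $\langle\theta,x^*\rangle$. Hence $\mathbf P\{\langle\theta,x^t\rangle>u\}\le1/(8d^2)$. At most $4d^2$ of these responses are nonzero, so with probability at least $1/2$ none of them exceeds $u$. Therefore, with probability at least $1/(32d^2)$, the maximum is attained at one of the at most $d^2$ shifts supported in the filter square. This proves (20).

In the *second step of the proof* we move the filter towards $v$. For $0\le b\le1/\gamma$ set
$$\theta^{(b)}=\theta+b\,\tilde v,\qquad\tilde v_p=v_p(1-\theta_p^2).$$
Since $b\|v\|_\infty\le1/4$, the map $\theta\mapsto\theta^{(b)}$ is a bijection of the cube.

Write $z=\bar X$, and let $x'$ be its prototype. The expectation of $\langle\tilde v,v-z^t\rangle$ with respect to $\theta$ is $\frac13\|v-z^t\|^2$. By Hoeffding's inequality, outside an event of probability $Cd^2e^{-\Lambda^2/2}$ we have for all $t$
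$$|\langle\theta,z^t-x'^{\,t}\rangle|\le\gamma,\qquad\Big|\langle\tilde v,v-z^t\rangle-\tfrac13\|v-z^t\|^2\Big|\le\gamma\|v-z^t\|.\tag{21}$$

By Markov's inequality and (20), there is a set $\mathcal G$ of filters, of probability at least $1/(64d^4)$, on which

- $M_\theta(x)=\langle\theta,v\rangle$ and $|\langle\theta,v\rangle|\le\Lambda$,
- (21) fails with probability at most $1/(nm)$ with respect to $(X,Y)$.

Let $\theta\in\mathcal G$, assume (21), and consider
$$m_b=M_{\theta^{(b)}}(z)-\langle\theta^{(b)},v\rangle=\max_t\big(\langle\theta,z^t-v\rangle-b\langle\tilde v,v-z^t\rangle\big).$$

If $x'=x$, then every term is at most $\gamma+\frac34b\gamma^2$. The term with $x^t=v$ is at least $-\gamma-\frac43b\gamma^2$. So $|m_b|\le3\gamma$.

If $x'$ belongs to class $0$, set $\delta_t=\|v-x'^{\,t}\|\ge D'$ and $\epsilon=9\gamma/D'\le1/(4m)$. By (21), $\langle\tilde v,v-z^t\rangle$ lies between $(1-\epsilon)\delta_t^2/3$ and $(1+\epsilon)\delta_t^2/3$. With
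$$H(b)=\max_t\big(\langle\theta,x'^{\,t}-v\rangle-b\,\delta_t^2/3\big)$$
this gives
$$H((1+\epsilon)b)-\gamma\le m_b\le H((1-\epsilon)b)+\gamma.$$
The function $H$ depends only on $\theta$ and $x'$, and it decreases with slope at most $-D'^2/3$.

Consider the values $b_l=84\,l\gamma/D'^2\le1/\gamma$ for $l=0,\dots,m$. We say that $x'$ *excludes* $l$ if $H((1+\epsilon)b_l)<7\gamma$ and $H((1-\epsilon)b_l)>-7\gamma$. If $l$ is not excluded, then $|m_{b_l}|\ge6\gamma$. For $l<l'$,
$$H((1+\epsilon)b_l)-H((1-\epsilon)b_{l'})\ge\frac{b_1}2\cdot\frac{D'^2}3=14\gamma.$$
So each of the $m$ prototypes of class $0$ excludes at most one $l$. Consequently $\theta^{(b_l)}$ is good for $x$ for at least one $l$.

In the *third step of the proof* we compute the volume. Some fixed $l$ works on a subset of $\mathcal G$ of probability at least $1/(64d^4(m+1))$. On $\mathcal G$, the Jacobian determinant of $\theta\mapsto\theta^{(b)}$ satisfies
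$$\prod_p(1-2bv_p\theta_p)\ge\exp(-2b\Lambda-4b^2).$$
Since $b_l\le Cm\Lambda/(dD^2)$, a uniformly distributed filter is good for $x$ with probability at least
$$\exp\Big(-Cm^2\Lambda^2\big(1+(dD^2)^{-2}\big)\Big).\tag{22}$$

In the *fourth step of the proof* we complete the network. Suppose that $\theta_1,\dots,\theta_m$ are good for the $m$ prototypes of class $1$. Consider
$$f(x)=\frac1{4d}\Big(\sum_{s=1}^m\big(6\gamma-|M_{\theta_s}(\bar x)-c_{\theta_s}|\big)_+-\gamma\Big).$$
Outside an event of probability $1/n$ it satisfies $Yf(X)\ge\gamma/(4d)\ge2/d^2$.

We have $(6\gamma-|u|)_+=(u+6\gamma)_+-2u_++(u-6\gamma)_+$. So $f$ is computed by $3m+1$ neurons, scaled by $1/(2d)$, in the first fully connected layer. The later layers act as the identity, and all weights lie in $[-1,1]$.

By (4), $Yf_\vartheta(X)\ge1/d^2$ remains true if each fully connected weight is changed by at most $1/(\Gamma d^2)$. There are at most $Cm^2\log m$ such weights. So the initial weights lie in this neighbourhood with probability at least $\exp(-Cm^3\log(md))$.

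Together with (22), and since $\beta\ge d^2\log n$, an initial network satisfies $F(\beta T_1f_\vartheta)\le(2+\beta)/n$ with probability at least
$$p_0=\exp\Big(-Cm^3\log(nmd)\big(1+(dD^2)^{-2}\big)\Big).$$

For large $c_2$ we have $Kp_0\ge2nN$. By Chebyshev's inequality there are $N$ such networks, outside an event of probability $2/n$. Give each of them the weight $1/N$, and use $\mathbf w=0$ on the exceptional event. Convexity of $\varphi$ and Lemma 1 yield
$$\mathbf P\{\hat C_n(X)\ne Y\}\le\frac{\mathbf EF(f_n)}{\log2}\le C\Big(\frac\beta n+\epsilon_n+\epsilon_n^2\Big).$$
This implies the assertion, which is trivial for $\epsilon_n>1$. □
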